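# Recovery of Binary Shapes with Lipschitz Boundaries from Random Blurred Samples, at the Optimal Rate for B-Spline Blur

Claude

*Autonomous unpublished manuscript*

***Abstract*—A camera blurs a scene and keeps only some of the blurred values. Razavikia, Amini and Daei proposed to recover a binary image with $N$ pixels and an $r$-sparse gradient from such data by Hankel nuclear norm minimization over $[0,1]^N$. Their guarantee asks for $r\log^4N$ random samples, multiplied by shape and kernel parameters. We show that, with the gradient as sparsifying transform, this number exceeds $N$ for every separable, symmetric, unimodal blur. We then prove a guarantee for the same program without those parameters. Suppose that the blurred shape vanishes on the image border and that its boundary is a graph of bounded slope in every $s\times s$ window. Suppose also that the kernel is positive, at least $s$ pixels wide, and well conditioned at scale $s$. The last condition holds for discrete B-splines, the quadratic B-spline and truncated Gaussians when $s$ is a suitable fraction of their width. Then $\mathcal O((N/s)\log N)$ random samples recover all such shapes simultaneously with high probability. For a fixed smooth scene and blur at increasing resolution, this is $\mathcal O(r\log N)$. For discrete B-splines and sufficiently large square images, we prove a matching lower bound for every decoder.**

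***Index Terms*—Binary shape, deconvolution, Hankel structure, random sampling.**

## I. Introduction

Printed characters, silhouettes and segmentation masks take only two values. An imaging device mixes these values through its point spread function and samples the result. We ask how many such samples determine every pixel of the original.

Razavikia, Amini and Daei [1] use the fact that a sparse gradient gives a low-rank Hankel matrix in the Fourier domain. They minimize the nuclear norm of this matrix over the images with values in $[0,1]$ that fit the data. Their main theorem extends the $\mathcal O(r\log^4N)$ bound of Chen and Chi [2] to blurred samples, at the price of an incoherence measure $\rho_1$ and a kernel parameter $\rho_2$.

Related Hankel guarantees appear in [3], [4]. For unstructured matrix completion, the optimal single logarithm was recently reached in [5], [6]. All of these results observe entries of the low-rank matrix, which for images means Fourier samples. A blurred sample is local in space, and we shall see that this costs far more than logarithms in the bound of [1].

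Other work treats spatial samples directly. Fatemi *et al.* [7] find a consistent shape of least perimeter under a reducibility condition on the data. Felzenszwalb [8] recovers sparse signals from their convolution with a box, without subsampling. Closest in spirit to our argument is Mao [9], who showed that the constraint $0\le X\le1$ alone can determine a shape from low Fourier frequencies. We know of no earlier sharp sample bound for shapes under a fixed blur.

### A. Contributions

We keep the program and the random sampling model of [1], and prove the following.

- For the gradient transform and any separable, symmetric, unimodal blur, the bound of [1] is at least $7rN\log^4N$ (Proposition 1). Removing its logarithms would not make it usable.
- For shapes that keep clear of the border and have Lipschitz boundaries at scale $s$, and for kernels well conditioned at that scale, $\mathcal O((N/s)\log N)$ samples suffice (Theorem 1). One sample set serves all such shapes. A weaker bound allows corners when the kernel is smooth enough. Under noise the error is linear in the noise level (Theorem 2).
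- For discrete B-splines on large square images, no decoder can improve the order $(N/s)\log N$, as long as it is below $N$ (Theorem 3).

We prove that the feasible set is a single point, so the Hankel objective plays no part in the guarantee. Our results concern spatial blur. They do not cover the Fourier-sampling special case of [1].

Several ingredients have precedents. Sign certificates appear in [9], and certificates of the form $f(x_1)+g(x_2)$ appear in discrete tomography [10]. Dark samples are used to shrink the domain in [7]. Our sampling lemma follows the symmetrization and contraction method of [11], [12], with a frequency set modeled on energy-norm sparse grids [13]. We also use an exponential weight, a standard device for Volterra equations. Here it removes the spectral zeros of the blur while preserving the signs of the error and the zeros of the residual.

### B. Notation

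We write $[n]=\{1,\dots,n\}$, $\Theta=[n_1]\times[n_2]$ and $N=n_1n_2$. Images are functions on $\mathbb Z^2$ that vanish outside $\Theta$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. We set $S_ig[x]=g[x-e_i]$ and $\Delta_ig[x]=g[x+e_i]-g[x]$. An *$s$-window* is a translate of $[s]^2$. The positive constants $C_q,c_q$ depend only on the integer $q$ and may change from line to line.

### C. Organization of the paper

Section II describes the shapes and the measurements. Section III recalls the program of [1] and evaluates its guarantee. Section IV states our results, and Section V concludes. The proofs are in the appendices.

## II. Shape Images and Measurement Procedure

### A. Shape Images

A shape is an image $I\in\{0,1\}^\Theta$. We use two notions of local simplicity, with positive integers $s,K,k$.

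The shape is *$(s,K)$-regular* if for every $s$-window there is a function $f:\mathbb Z\to\mathbb Z+\frac12$ with $|f(t+1)-f(t)|\le K$ such that, on the window,
$$I[x]=1\iff x_1<f(x_2).$$
The two coordinates and the two colors may be exchanged, separately in each window.

The shape is *$(s,k)$-sparse* if in every $s$-window either all columns or all rows have at most $k$ color changes. For example, every convex shape is $(s,2)$-sparse for every $s$.

### B. Blurred Samples

The kernel $\varphi$ is positive on $\{|x_1|\le L_1,\ |x_2|\le L_2\}$, vanishes elsewhere, and has sum one. Its smallest positive value is $\varphi_{\min}$. We assume $n_i\ge2L_i+1$.

We observe $\varphi*I$ on a uniformly random set $\Omega\subset\Theta$ of size $m$. The data may contain additive noise of Euclidean norm at most $\eta$.

We call $I$ *framed* if $\varphi*I$ vanishes on the first and last rows and columns of $\Theta$. In other words, the blurred object lies inside the field of view.

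## III. Recovery From Blurred Samples

With $\mathcal P_\Omega$ the restriction to $\Omega$ and $R$ the data, the program of [1] is
$$\min_{X\in[0,1]^\Theta}\big\|\mathcal{HF}_{\mathcal W}(X)\big\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(\varphi*X)-R\|_2\le\eta. \tag{1}$$
The noiseless case is $\eta=0$. The map $\mathcal{HF}_{\mathcal W}$ applies a sparsifying transform $\mathcal W$, then the 2D DFT, then the two-level Hankel lifting with $d_1d_2$ rows. The principal choice in [1] is the gradient
$$\mathcal W(X)=\begin{bmatrix}DX&0\\0&XD^{\mathrm T}\end{bmatrix}, \tag{2}$$
where $D$ has ones on its diagonal and $-1$ on its superdiagonal. The left inverse $\mathcal{HF}_{\mathcal W}^\dagger$ averages the repeated Hankel entries, inverts the DFT, and sends a matrix with diagonal blocks $P,P'$ to $(D^{-1}P+P'D^{-\mathrm T})/2$.

Let $\varphi=\phi\otimes\psi$, so that the blurred image is $\Phi I\Psi^{\mathrm T}$ with Toeplitz matrices $\Phi,\Psi$. Let $\mathcal W(I)$ have $r$ nonzero entries. The hypothesis of [1, Theorem 1] is
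$$m>c\,\rho_1\rho_2\,r\,\frac{N}{d_1d_2}\log^4N,\qquad c\ge112. \tag{3}$$
Here $\rho_1$ is the reciprocal of the least eigenvalue of a Gram matrix with unit diagonal, so $\rho_1\ge1$. (The numerical illustration in [1] uses a value below one, which the definition excludes.) The definition of $\rho_2$ requires $\Phi,\Psi$ to be invertible, and it gives
$$\rho_2\ge\max_{i,j}\|A_{ij}\|^2\|B_{ij}\|_1^2,$$
where
$$\langle A_{ij},Y\rangle=\big(\Phi\,\mathcal{HF}^\dagger_{\mathcal W}(Y)\,\Psi^{\mathrm T}\big)_{ij},\qquad B_{ij}=\mathcal{HF}_{\mathcal W}\big(\Phi^{-1}e_ie_j^{\mathrm T}\Psi^{-\mathrm T}\big).$$

**Proposition 1.** *Let $\mathcal W$ be given by (2), and let $n_2\ge2$. Let $\phi,\psi$ be even, nonnegative and nonincreasing in $|t|$, with $\Phi,\Psi$ invertible. Then $\rho_2\ge d_1d_2/16$ for all $d_1,d_2$. In particular, the right side of (3) is at least $7rN\log^4N$.*

Thus (3) cannot be met for a nonzero shape under these kernels, which include Gaussians and B-splines.

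## IV. Theoretical Guarantee

We first introduce the quantity that replaces $\rho_2$. Fix integers $q,s\ge1$, and put
$$\beta=e^{-1/s},\qquad g^\circ[x]=\beta^{x_1+x_2}g[x].$$

**Definition 1.** (*Kernel condition number*) Let $\mu=(1-S_1)^q(1-S_2)^q\varphi$. If $\mu^\circ$ has a convolution inverse $\nu\in\ell_1(\mathbb Z^2)$, set
$$\kappa=\|\mu^\circ\|_1\|\nu\|_1 .$$
Otherwise set $\kappa=\infty$.

The definition does not require separability. The next lemma bounds $\kappa$ for common kernels, independently of the resolution.

**Lemma 1.** *Let $\varphi=\phi\otimes\phi$, with $\phi$ supported on $\{-L,\dots,L\}$.*

1. *If $\phi$ is the discrete B-spline of order $q$ and odd width $b$, that is, the $q$-fold convolution of a box of $b$ pixels, then $\kappa\le9^q$ for $s\le b$.*
2. *If $\phi$ is a truncated Gaussian of standard deviation $\varsigma$, then $\kappa\le9$ for $q=1$ and $s\le\min\{L,\varsigma^2/(4L)\}$.*
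3. *If $\phi$ samples the quadratic B-spline with support $[-L-\frac12,L+\frac12]$, then $\kappa\le9$ for $q=3$ and $2\le s\le L/8$.*

**Theorem 1.** *Let $s\le2\min\{L_1,L_2\}+1$, $\kappa<\infty$ and $0<\delta<\frac12$, and let the samples be noiseless.*

*(a) If*
$$m\ge C_q(K\kappa)^2\,\frac Ns\,\log\frac N\delta, \tag{4}$$
*then with probability at least $1-\delta$, every framed $(s,K)$-regular shape is the only feasible point of (1) for its own data.*

*(b) If $1\le k<q$ and*
$$m\ge C_q\kappa^2\,\frac N{s^{1-k/q}}\,\log(2s)\log\frac N\delta, \tag{5}$$
*then the same holds for all framed $(s,k)$-sparse shapes.*

*In both cases the shape is the unique solution of (1), for every $\mathcal W,d_1,d_2$.*

**Remark 1.** To compare (4) with (3), take $\mathcal W$ as in (2) and center an $s$-window on a pixel with $I[x]=1$. By regularity, a run of ones joins this pixel to an edge of the window. The run crosses at least $s/2$ rows or columns, and each of them contributes a nonzero entry to $\mathcal W(I)$. Hence $r\ge s/2$, and (4) follows from
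$$m\ge2C_q(K\kappa)^2\,r\,\frac N{s^2}\log\frac N\delta .$$
This has the form of (3), with one logarithm and with $K,\kappa,s$ in place of $\rho_1,\rho_2,d_1,d_2$.

**Remark 2.** Fix a compact domain in $(0,1)^2$ with $C^1$ boundary, and digitize it on an $n\times n$ grid. Use a kernel from Lemma 1, with $q$ or $L/\varsigma$ fixed. Let $L/n$ tend to a positive limit smaller than the distance from the domain to the sides of the square.

By compactness, in every sufficiently small square the boundary is empty or a graph of slope at most 2 over one axis. So for large $n$ the shape is framed and $(s,2)$-regular, and $\kappa$ is bounded, with $s$ proportional to $n$. Therefore
$$m=\mathcal O(n\log n)=\mathcal O(r\log N)$$
samples suffice with probability $1-1/N$. For framed convex shapes with arbitrary corners and the quadratic B-spline, part (b) gives $m=\mathcal O(n^{5/3}\log^2n)$ in this regime.

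The same sample sets give a bound under noise.

**Theorem 2.** *Under the hypotheses of Theorem 1(a) or 1(b), but with noisy samples, the following holds with probability at least $1-\delta$. For every shape $I$ in the corresponding class, every feasible point $\widehat I$ of (1) satisfies*
$$\|\widehat I-I\|_1\le C_q\,\kappa\,e^{(n_1+n_2)/s}\,\frac{N\eta}{\sqrt m\,\varphi_{\min}^2}. \tag{6}$$

We do not claim that this constant is sharp. It is polynomial in $N$ in the regime of Remark 2, but it grows exponentially with $(n_1+n_2)/s$.

Finally, the order of (4) cannot be lowered.

**Theorem 3.** *Let $\varphi$ be the discrete B-spline of order $q$ and odd width $b$. Let $\tau\ge1$ be an integer, $s=\min\{b,\tau\}$, and $n_1=n_2=n\ge C_q\max\{b,\tau\}$. If*
$$m\le c_qN\min\Big\{1,\frac{\log N}{s}\Big\},$$
*then for every decoder there is a framed $(\tau,1)$-regular shape, with $r\le C_qn$ for the gradient (2), that is recovered with probability at most $1/4$.*

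**Remark 3.** A $(\tau,1)$-regular shape is also $(s,1)$-regular, and the proof of Theorem 1 shows that $\Omega=\Theta$ always suffices. So under the hypotheses of Theorem 3, the sample complexity of this class is
$$N\min\Big\{1,\frac{\log N}{\min\{b,\tau\}}\Big\}$$
up to factors depending on $q$, and (1) attains it. When $b$ and $\tau$ are small fixed fractions of $n$, the order $r\log N$ is necessary.

Some condition beyond sparsity of the gradient is also unavoidable. Appendix D exhibits two shapes with $r\le C_q$ that cannot be distinguished reliably from fewer than $c_qN$ samples.

## V. Conclusion

For the gradient transform and separable, symmetric, unimodal blurs, the existing guarantee for program (1) asks for more samples than there are pixels. We showed that, for framed shapes with Lipschitz boundaries and well conditioned kernels, the program succeeds with $\mathcal O((N/s)\log N)$ random samples. This order is optimal for discrete B-splines. Sampling on a regular grid, shapes that reach the border, and the sharp rates for corners and for noise remain open.

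## Appendix A: Proof of Proposition 1

The normalization of the DFT cancels in $\|A_{ij}\|\|B_{ij}\|_1$, so we take it unnormalized. Let $M\ge d_1d_2$ be the number of entries of the Hankel matrix, and put $a=\|\Phi e_1\|_1$. Since $\phi$ is even and unimodal, every row sum of $\Phi$ is at least $a$.

Let $Y$ be the Hankel lifting of the DFT of a unit impulse at $(n_1,j)$. It has rank one and unimodular entries, so $\|Y\|_*=\sqrt M$. As $D^{-1}e_{n_1}=\mathbf 1$, we have $\mathcal{HF}^\dagger_{\mathcal W}(Y)=\frac12\mathbf 1e_j^{\mathrm T}$. Consequently
$$\|A_{ij}\|\ge\frac{|\langle A_{ij},Y\rangle|}{\|Y\|_*}\ge\frac{a\,\psi[0]}{2\sqrt M}\qquad\text{for all }i,j. \tag{7}$$

Next let $H=e_1(e_1-e_2)^{\mathrm T}$. The diagonal blocks of $\mathcal W(H)$ are $H$ and $e_1(2e_1-e_2)^{\mathrm T}$, and they are offset by half a period in each direction. Every DFT coefficient therefore has modulus $|(1-z)\pm(2-z)|\ge1$, for some $|z|=1$. Hence $\|\mathcal{HF}_{\mathcal W}(H)\|_1\ge M$.

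On the other hand,
$$\mathcal{HF}_{\mathcal W}(H)=\sum_{i,j}(\Phi H\Psi^{\mathrm T})_{ij}B_{ij}.$$
The total variation of $\psi$ is $2\psi[0]$, so $\|\Phi H\Psi^{\mathrm T}\|_1\le2a\psi[0]$. Thus some $B_{ij}$ has $\|B_{ij}\|_1\ge M/(2a\psi[0])$. With (7), this gives $\rho_2\ge M/16$. ∎

## Appendix B: Proof of Lemma 1

For a separable kernel, $\kappa$ is the product of two one-dimensional condition numbers. We bound these.

1) Up to scaling and translation, $(1-S)^q\phi$ has generating polynomial $(1-z^b)^q$. After weighting, its norm is $(1+\beta^b)^q$, and its inverse has norm $(1-\beta^b)^{-q}$. Since $\beta^b\le e^{-1}$, the product is at most $3^q$.

For the other two cases, we show that one weighted entry is at least twice the sum of the moduli of all the others. A Neumann series then bounds the condition number by 3.

2) Put $\gamma=L/\varsigma^2$ and $\phi_j=\phi[j-L]/\phi[-L]$. Consecutive values of $\log\phi_j$ differ by at most $\gamma$, so $|\phi_j-\phi_{j-1}|\le\gamma e^{\gamma j}$ for $1\le j\le2L$. The first jump is $1$ and the last is $-1$. Relative to the first, the remaining weighted entries sum to at most
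$$\frac{\gamma}{1/s-\gamma}+e^{-(2L+1)/s}\le\frac13+e^{-2}<\frac12 .$$

3) Put $b=(2L+1)/3$. The kernel is proportional to
$$\sum_{i=0}^3(-1)^i\binom3i\big(t+L+\tfrac12-ib\big)_+^2 .$$
The third backward difference of $(t-t_0)_+^2$ is nonnegative, is supported in $(t_0,t_0+3)$, and has sum 2 over the integers.

The term $i=0$ contributes $\frac14,\frac32,\frac14$ at $-L,-L+1,-L+2$. The other terms contribute mass at most 14, more than $b-\frac32\ge4.75s$ positions to the right of $-L+1$. Relative to the entry $\frac32$, the weighted remainder is at most
$$\tfrac13\cosh(1/s)+\tfrac{28}3e^{-4.75}<\tfrac12 .\qquad∎$$

## Appendix C: Proof of Theorems 1 and 2

Define
$$T=(1-\beta S_1)^q(1-\beta S_2)^q,\qquad G=T^{-1}.$$
Since $\beta<1$, the operator $G$ is convolution with a summable function. For finitely supported $h$, define
$$\|h\|_\flat=\sup\big\{\langle E,h\rangle:\ \|E\|_\infty\le s,\ \|\Delta_1E\|_\infty\le1,\ \|\Delta_2E\|_\infty\le1\big\}.$$
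This norm is translation invariant, so $\|g*h\|_\flat\le\|g\|_1\|h\|_\flat$.

The proof has two independent parts. The signs imposed by the box constraint prevent the error from cancelling under $G$. Random samples detect every function that does not exhibit such cancellation.

### A. An inequality for errors of prescribed sign

**Lemma 2.** *Put $\sigma=1-2I$, and let $h$ be finitely supported with $\sigma h\ge0$.*

*(a) If $I$ is $(s,K)$-regular, then $\|h\|_\flat\le C_qKs^{-q}\|Gh\|_1$.*

*(b) If $I$ is $(s,k)$-sparse with $k<q$, then $\|h\|_1\le C_qs^{k-q}\|Gh\|_1$.*

*Proof.* In one variable, the adjoint of $1-\beta S$ is $U=(1-\beta)-\beta\Delta$, and $1-\beta\le1/s$. Expanding $U^q$ gives
$$\|U^qw\|_\infty\le2^qs^{-q}\max_{0\le i\le q}\|g^{(i)}\|_\infty\qquad\text{if }w(t)=g(t/s),\ g\in C^q(\mathbb R). \tag{8}$$
Since $U$ has norm at most 2 on $\ell_\infty$, every bounded sequence satisfies
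$$\|U^qw\|_\infty\le2^{q-1}\big(\|w\|_\infty/s+\|\Delta w\|_\infty\big). \tag{9}$$

Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(t-i)=1$, and let $\chi_i(t)=\chi(2t/s-i)$. For $j\in\mathbb Z^2$, the function $\chi_{j_1}\otimes\chi_{j_2}$ is supported on the grid in an $s$-window $Q_j$. We shall choose a function $P_j$ for each window and set
$$F=\sum_j(\chi_{j_1}\otimes\chi_{j_2})P_j,$$
summing over the windows that meet the support of $h$. At each point, at most $4(q+1)^2$ terms contribute to $T^*F$. Moreover,
$$\langle F,h\rangle=\langle T^*F,Gh\rangle\le\|T^*F\|_\infty\|Gh\|_1. \tag{10}$$

(a) Let $E$ be admissible in the definition of $\|h\|_\flat$. On $Q_j$, after exchanging coordinates if necessary, we have $\sigma[x]=\varepsilon\operatorname{sign}(x_1-f(x_2))$ with $\varepsilon=\pm1$. Let $x_1$ range over $a+1,\dots,a+s$ in $Q_j$. By clipping $f$, we may assume $a+\frac12\le f\le a+s+\frac12$. Set
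$$P_j[x]=E\big[f(x_2)+\tfrac12,\,x_2\big]+2\varepsilon\,(x_1-f(x_2)).$$
Because $|x_1-f(x_2)|\ge\frac12$, on $Q_j$ we have
$$\sigma(P_j-E)\ge2|x_1-f(x_2)|-\big|x_1-f(x_2)-\tfrac12\big|\ge0.$$
Hence $\sigma(F-E)\ge0$ on the support of $h$, and $\langle E,h\rangle\le\langle F,h\rangle$.

Now $P_j[x]=2\varepsilon(x_1-a)+w(x_2)$, where $\|w\|_\infty\le4s$ and $\|\Delta w\|_\infty\le4K$. The $j$th term of $F$ is therefore
$$\big[2\varepsilon(x_1-a)\chi_{j_1}(x_1)\big]\,\chi_{j_2}(x_2)+\chi_{j_1}(x_1)\,\big[w(x_2)\chi_{j_2}(x_2)\big].$$
Each bracket has size $\mathcal O(s)$ and differences $\mathcal O(K)$. Apply (9) to the brackets and (8) to the other factors. This gives $\|T^*F\|_\infty\le C_qKs^{-q}$, and (10) proves (a).

(b) Suppose that in $Q_j$ each line $x_2=\text{const}$ changes color at no more than $k$ half-integers $f_1,\dots,f_l$. On that line set
$$P_j[x]=\pm\prod_{i=1}^l2(x_1-f_i),$$
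with the sign chosen so that $\sigma P_j\ge1$ in the window. Then $\|h\|_1\le\langle F,h\rangle$.

For fixed $x_2$, the function $\chi_{j_1}(x_1)P_j[x]$ has the form $g(x_1/s)$, with $\|g^{(i)}\|_\infty\le C_qs^k$ for $i\le q$. Use (8) in the first variable and the bound $2^q$ for $U^q$ in the second. We obtain $\|T^*F\|_\infty\le C_qs^{k-q}$, and (10) proves (b). ∎

### B. A sampling inequality

We use the contraction principle [14, Theorem 4.12] in the following form. For a bounded set $\mathcal V\subset\mathbb R^\Theta$, independent uniform signs $\varepsilon_x$, and $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sup_{v\in\mathcal V}\Big|\sum_x\varepsilon_x|v_x|\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_{v\in\mathcal V}\Big|\sum_x\varepsilon_xv_x\Big|\Big). \tag{11}$$

**Lemma 3.** *Let $\Omega'$ contain each point of $\Theta$ independently with probability $p$, and let $\Gamma\ge1$. Let $\mathcal U$ be the set of real functions $u$ supported in $\Theta$ that satisfy one of the following, fixed in advance:*

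*(a) $\|Tu\|_\flat\le\Gamma s^{-q}\|u\|_1$. In this case put $B=1/s$.*

*(b) $\|Tu\|_1\le\Gamma\alpha^q\|u\|_1$, where $q\ge2$ and $0<\alpha\le1$. In this case put $B=\alpha\log(2/\alpha)$.*

*With probability at least $1-C_qN\exp(-c_qp/(\Gamma^2B))$,*
$$\sum_{x\in\Omega'}|u[x]|\ge\frac p2\|u\|_1\qquad\text{for all }u\in\mathcal U.$$

*Proof. Step 1: a small family of test functions.* We construct a set $\mathcal A$ of at most $C_qN$ real functions such that
$$\|a\|_\infty\le C_qB,\qquad\|a\|_2^2\le C_qB\qquad(a\in\mathcal A), \tag{12}$$
and such that, for all $u\in\mathcal U$ and all $\xi$ supported in $\Theta$,
$$|\langle\xi,u\rangle|\le2\Gamma\|u\|_1\max_{a\in\mathcal A}|\langle\xi,a\rangle|. \tag{13}$$

Let $\Pi$ be a Fourier multiplier with a bounded, real, even symbol, chosen below. Put $E=G^*(1-\Pi)\xi$. Then
$$\langle\xi,u\rangle=\langle\Pi\xi,u\rangle+\langle E,Tu\rangle .$$
The first term is at most $\|u\|_1\max_\Theta|\Pi\xi|$ in modulus.

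The function $Tu$ is supported in the rectangle $\Theta'=[n_1+q]\times[n_2+q]$. We may therefore replace $E$ by its composition with the nearest-point projection onto $\Theta'$. In case (a), this gives
$$|\langle E,Tu\rangle|\le\Gamma\|u\|_1\,s^{-q}\max_{\Theta'}\max\big\{|E|/s,\ |\Delta_1E|,\ |\Delta_2E|\big\}.$$
In case (b), we have $|\langle E,Tu\rangle|\le\Gamma\|u\|_1\alpha^q\max_{\Theta'}|E|$.

So (13) holds if $\mathcal A$ consists of the rows, indexed by $\Theta'$, of the following convolution operators:
$$\begin{aligned}&\text{(a)}\quad\Pi,\quad s^{-q-1}G^*(1-\Pi),\quad s^{-q}\Delta_iG^*(1-\Pi)\ \ (i=1,2);\\&\text{(b)}\quad\Pi,\quad\alpha^qG^*(1-\Pi).\end{aligned}$$
It remains to choose $\Pi$ so that (12) holds.

If $q=1$, take $\Pi=0$. The kernel of $G$ is $g\otimes g$, where $g[t]=\beta^t$ for $t\ge0$ and $g[t]=0$ otherwise. Both $g$ and $\Delta g$ are bounded by 1, while $\|g\|_2^2\le2s$ and $\|\Delta g\|_2^2\le2$. Hence $\|a\|_\infty\le1/s$ and $\|a\|_2^2\le4/s$.

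If $q\ge2$, put $\omega_i=|\theta_i|+1/s$ for $\theta\in[-\pi,\pi]^2$, so that $0<\omega_i<5$. The identity
$$|1-\beta e^{\mathrm j\theta_i}|^2=(1-\beta)^2+4\beta\sin^2(\theta_i/2)$$
shows that the symbol of $G$ is at most $C_q(\omega_1\omega_2)^{-q}$ in modulus. Define
$$W=\frac{s^{-q}\max\{\omega_1,\omega_2\}}{(\omega_1\omega_2)^q}\ \ \text{in case (a)},\qquad W=\frac{\alpha^q}{(\omega_1\omega_2)^q}\ \ \text{in case (b)}.$$
Let the symbol of $\Pi$ be the indicator of $\{W\ge1\}$. Every operator listed above then has symbol at most $C_q\min\{1,W\}$ in modulus. By Fourier inversion and Parseval's identity, both norms in (12) are at most $C_q\int\min\{1,W\}\,d\theta$.

To estimate this integral, use
$$\int_0^\infty\min\{1,(t/\omega)^q\}\,d\omega\le2t .$$
In case (a), by symmetry we may restrict to $\omega_2\le\omega_1$. There $W=(t/\omega_2)^q$ with $t=s^{-1}\omega_1^{1/q-1}$. The integral is thus at most a constant times
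$$s^{-1}\int_0^5\omega_1^{1/q-1}\,d\omega_1\le C_q/s .$$
In case (b), it is at most a constant times $\int_0^5\min\{5,2\alpha/\omega_1\}\,d\omega_1=\mathcal O(\alpha\log(2/\alpha))$. This proves (12).

*Step 2: concentration.* Write $B'=C_qB$ for the bound in (12), and set
$$Z=\sup_{u\in\mathcal U,\ \|u\|_1=1}\Big|\sum_{x\in\Omega'}|u[x]|-p\Big|,\qquad\xi[x]=\varepsilon_x\mathbf 1_{\Omega'}[x].$$
Apply symmetrization, then (11) conditionally on $\Omega'$, and then (13). This gives
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(4\lambda\sup_u|\langle\xi,u\rangle|\Big)\le2\sum_{a\in\mathcal A}\mathbb Ee^{8\lambda\Gamma\langle\xi,a\rangle}.$$
For $0\le tB'\le1$, the inequality $\cosh y-1\le y^2$ on $[-1,1]$ yields
$$\mathbb Ee^{t\langle\xi,a\rangle}=\prod_{x\in\Theta}\big(1+p(\cosh(ta[x])-1)\big)\le e^{pt^2B'}.$$
Choose $\lambda=1/(256\Gamma^2B')$. By Markov's inequality,
$$\mathbb P(Z>p/2)\le2|\mathcal A|\exp\big(-p/(1024\Gamma^2B')\big).\qquad∎$$

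### C. Completion of the proof

*The good event.* Give the points of $\Theta$ independent uniform labels in $[0,1]$. Let $\Omega$ consist of the $m$ points with the smallest labels. Let $\Omega'$ consist of the points with labels at most $p=m/(2N)$. By Chernoff's bound, $\Omega'\subset\Omega$ except with probability $e^{-m/6}$.

Call $y+\operatorname{supp}\varphi$ the footprint of the position $y$, and put
$$\Theta_0=\{x:\ L_i<x_i\le n_i-L_i,\ i=1,2\}.$$
Each pixel of $\Theta\setminus\Theta_0$ lies in the footprints of at least $\min\{L_1,L_2\}+1\ge s/2$ border positions. Except with probability $Ne^{-ps/2}$, each such pixel is covered by the footprint of a border position in $\Omega'$.

Finally, apply Lemma 3. For part (a), take $\Gamma=C_qK\kappa$. For part (b), take $\Gamma=C_q\kappa$ and $\alpha=s^{k/q-1}$. Under (4) or (5), respectively, the three events hold together with probability at least $1-\delta$. None of them depends on $I$, and the rest of the argument is deterministic.

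*The border.* Let $X$ be feasible, and put $h=X-I$. The box constraint gives $\sigma h\ge0$, and the data constraint gives
$$\zeta:=\sum_{y\in\Omega}|(\varphi*h)[y]|\le2\sqrt m\,\eta .$$
Write $h=h'+h''$, where $h'=h\mathbf 1_{\Theta_0}$.

Since $I$ is framed, $I=0$ and $h\ge0$ on the footprint of every border position. The sampled border footprints cover $\Theta\setminus\Theta_0$, so
$$\|h''\|_1\le\zeta/\varphi_{\min}.$$
The function $u=\varphi*h'$ is supported in $\Theta$, and
$$\sum_{y\in\Omega}|u[y]|\le\zeta+\|h''\|_1\le2\zeta/\varphi_{\min}. \tag{14}$$

*The interior.* Put $g=(h')^\circ$ and $v=u^\circ$. The weight is positive, so $\sigma g\ge0$. Weighting respects convolution and turns $1-S_i$ into $1-\beta S_i$. Therefore
$$Tv=\mu^\circ*g,\qquad Gg=\nu*v. \tag{15}$$
In part (a), Lemma 2 and (15) give
$$\|Tv\|_\flat\le\|\mu^\circ\|_1\|g\|_\flat\le C_qKs^{-q}\|\mu^\circ\|_1\|Gg\|_1\le C_qK\kappa\,s^{-q}\|v\|_1 .$$
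In part (b), they give in the same way
$$\|Tv\|_1\le C_q\kappa\,s^{k-q}\|v\|_1 .$$
In both cases $v\in\mathcal U$. Since $|v|\le|u|$ on $\Theta$, Lemma 3 and (14) imply
$$\|v\|_1\le\frac2p\sum_{y\in\Omega}|v[y]|\le\frac{8N\zeta}{m\,\varphi_{\min}}.$$

By (15), $\|g\|_1=\|T(\nu*v)\|_1\le4^q\|\nu\|_1\|v\|_1$. The corner entry $\mu^\circ[-L_1,-L_2]$ is at least $\varphi_{\min}$, so $\|\nu\|_1\le\kappa/\varphi_{\min}$. Removing the weight gives $\|h'\|_1\le e^{(n_1+n_2)/s}\|g\|_1$.

Adding the bound on $h''$ proves (6). For $\eta=0$ we obtain $X=I$, which proves Theorem 1. ∎

## Appendix D: Proof of Theorem 3

We build many regular shapes that differ by patterns seen by few samples.

*The shapes.* Put $n'=\lfloor n/4\rfloor$ and $a_i=n'+4\tau i$ for $0\le i<2^q$. Set $I=1$ on the hexagons
$$|x_1-a_i|\le\min\{\tau,\ n'-|x_2-2n'|\}.$$
Call a pixel *free* if $x_1=a_i+\tau+1$ for some $i$ and $|x_2-2n'|\le n'/2$. Color the free pixels arbitrarily, and set $I=0$ elsewhere.

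For $n\ge C_q\max\{b,\tau\}$, every resulting shape is framed and has $r\le C_qn$. It is also $(\tau,1)$-regular, for the following reason. A $\tau$-window meets at most one hexagon together with its free pixels. If the window misses the row $a_i$, the boundary in it is a graph of slope at most 1 over $x_2$. If it contains that row, it sees at most one pointed end, which is a graph of slope 1 over $x_1$.

*The patterns.* Identify finitely supported functions with their generating polynomials. The Prouhet–Thue–Morse polynomial
$$t(z)=\prod_{j=0}^{q-1}\big(1-z^{2^j}\big)$$
has $2^q$ consecutive coefficients, all equal to $\pm1$. For $d\ge1$, the quotient $t(z^d)/(1-z)^q$ is a polynomial of degree less than $2^qd$.

The one-dimensional kernel $\phi(z)$ is a shifted multiple of $(1-z^b)^q/(1-z)^q$. Hence $\phi(z)t(z^d)$ has at most $Ad$ nonzero coefficients, where $A=(q+1)2^q$. Let
$$h_0=\begin{cases}t(z_2),&b\le\tau,\\ t(z_1^{4\tau})\,t(z_2),&b>\tau.\end{cases}$$
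In both cases $\varphi*h_0$ occupies at most $A$ columns and has at most $4A^2s$ nonzero entries.

At least $n'-2^q$ horizontal translates of $h_0$ fit on the free pixels. Each of them overlaps at most $C_q$ others, before or after blurring. We can therefore choose $J\ge c_qn$ translates $h_1,\dots,h_J$ that have disjoint supports and disjoint blurred supports $V_1,\dots,V_J$.

*The decoder.* Draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_J$. Color the support of $h_j$ by $(1+\varepsilon_jh_j)/2$, and set the other free pixels to zero. Reversing $\varepsilon_j$ changes the image by $\pm h_j$. So if $\Omega$ misses $V_j$, the data do not depend on $\varepsilon_j$.

Let $Y(\Omega)$ be the number of sets $V_j$ missed by $\Omega$. Averaged over the signs, any decoder, possibly randomized, succeeds with probability at most $\mathbb E\,2^{-Y(\Omega)}$.

Let $\Omega'$ contain each position independently with probability
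$$p=\min\Big\{\frac12,\ \frac{\log n}{16A^2s}\Big\}.$$
The events that $\Omega'$ misses $V_1,\dots,V_J$ are independent. Each has probability at least $e^{-8A^2ps}\ge n^{-1/2}$.

The hypothesis on $m$ gives $m\le pN/2$. With the labels of Appendix C, we then have $\Omega\subset\Omega'$ except with probability $e^{-pN/8}$. Since $pN\ge c_qn$,
$$\mathbb E\,2^{-Y(\Omega)}\le\Big(1-\frac1{2\sqrt n}\Big)^J+e^{-pN/8}\le\frac14$$
for $n\ge C_q$. Some choice of signs therefore has success probability at most $1/4$. ∎

For the last claim of Remark 3, place the positive part or the negative part of $t(z_1)t(z_2)$ near the center of the image. These two shapes have $r\le C_q$, and their blurred images differ in at most $A^2$ positions. Their samples therefore coincide with probability at least $1-A^2m/N$.
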